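# SUFFICIENT DESCENT OF GREEDY HYPERGRADIENTS WITHOUT AN IDENTITY HESSIAN OR INNER CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greedy hypergradients make bilevel optimization cheap, since they need neither a backward pass nor products with the training Hessian. Their descent guarantee, however, assumes that this Hessian is the identity and that the inner run is long. We remove both assumptions. With a Hessian-free correction, the greedy direction is a sufficient descent direction for the validation loss of the averaged iterate, with constant $1/4$. This holds at every horizon and for every sequence of smooth convex minibatch losses. It requires a mixed derivative that has full rank and varies little, which the earlier assumptions imply. For the last iterate, we prove descent at long horizons for every smooth strongly convex loss, and show that a guarantee at all horizons is false. Lower bounds show that the admissible averaging discount, the angle to the true hypergradient, and the number of Jacobian-vector products are all asymptotically sharp.

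## 1 INTRODUCTION

Hyperparameter optimization and meta-learning require the derivative of a validation loss through a training run. Reverse-mode differentiation computes it exactly, but must store or replay the trajectory (Franceschi et al., 2017). Implicit differentiation needs a converged run. The $T1-T2$ method avoids both costs by differentiating only the final step (Luketina et al., 2016).

The paper *Generalized Greedy Gradient-Based Hyperparameter Optimization*, cited below as GGHO, takes a discounted sum of such one-step gradients. Its Theorem 4.6 states that this sum is a sufficient descent direction for a sufficiently large horizon. The hypotheses include an identity training Hessian, a strongly convex validation loss, a bounded domain, and a gap between the training and validation minimizers. The theorem therefore covers neither ill-conditioned problems nor runs that are far from convergence.

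We analyze both situations by an energy identity for the whole backward recursion. Our contributions are the following.

1. For the averaged iterate, we prove sufficient descent with an absolute constant at every horizon (Theorem 4.6). None of the four hypotheses above is needed, and the training loss may change arbitrarily between steps.
2. For the last iterate, we extend the guarantee of GGHO from the identity Hessian to all smooth strongly convex losses, using the same corrected direction (Theorem 4.7).
3. We prove global linear convergence of the outer loop when the hyperparameters enter the training gradient linearly (Corollary 4.8).
4. We prove matching negative results for the discount, the angle, and the cost (Theorems 4.9 and 4.10).

Section 2 reviews earlier guarantees and Section 3 fixes notation. Section 4 contains the method and its analysis. Section 5 gives examples, and Section 6 lists what remains open. Proofs are in the appendix.

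## 2 RELATED WORK

**Descent of Hessian-Free Hypergradients.** Besides GGHO, the closest result is that of Fung et al. (2022). They prove descent of one-step differentiation at a fixed point, provided the Gram matrix of the parameter Jacobian has condition number below the inverse contraction factor. Gelphman et al. (2026) analyze this method in optimal control, and Bolte et al. (2023) bound its error. Lemma 3.2 of Shaban et al. (2019) asserts descent of truncated differentiation under a rank condition, with no limit on conditioning. Section 5.1 shows that this cannot hold for a fixed step size and $T\to\infty$.

**Accurate Hypergradients.** Implicit differentiation is accurate near the inner minimizer (Grazzi et al., 2020). Checkpointing is exact at any horizon, with logarithmic overheads in memory and time (Griewank, 1992; Engstrom et al., 2025). Zhang & Razaviyayn (2026) analyze outer convergence with exact finite-horizon hypergradients and Lipschitz Hessians. These methods need no rank condition, but they use Hessian-vector products (HVPs). Table 1 compares the guarantees.

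Table 1: Descent guarantees for $P$ parameters and $H$ hyperparameters. The condition numbers $\kappa$ and $\kappa_C$ are defined in Section 4.1. The rows without HVPs assume a full-rank mixed derivative. The last row concerns averaged objectives under Assumption 4.3.

| | Training losses | Horizon | Limit on conditioning | HVPs | Memory |
|---|---|---|---|---|---|
| GGHO | one, Hessian $I$ | large | $\kappa=1$ | 0 | $O(P+H)$ |
| Fung et al. | one, strongly convex | infinite | $\kappa_C\le(1-\eta\mu)^{-1}$ | 0 | $O(P+H)$ |
| Implicit differentiation | one, strongly convex | large | none | $\tilde O(\sqrt\kappa)$ | $O(P+H)$ |
| Checkpointing | any sequence | any | none | $T$ | $O(P\log T+H)$ |
| Theorem 4.7 | one, strongly convex | large | none | 0 | $O(P+H)$ |
| Theorem 4.6 | any convex sequence | any | none | 0 | $O(P+H)$ |

**Borrowed Tools.** Our energy identity is a dissipation argument in the sense of Willems (1972). Exponentially weighted arguments of this kind appear in Lessard et al. (2016). The averaging weights are standard for stochastic gradient descent (Polyak & Juditsky, 1992; Stich, 2019). Replacing a transpose by a pseudoinverse is familiar from target propagation (Meulemans et al., 2020). The lower bounds use the resisting oracle for linear equations (Nemirovsky, 1992) and the rotation of a vector by successive projections (Aharonov & Vardi, 1980).

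## 3 BACKGROUND

Vectors are columns, and norms are Euclidean or spectral. Let $\alpha\in\mathbb R^H$, fix $w_0\in\mathbb R^P$, and run

$$w_t=w_{t-1}-\eta_t\nabla_w\mathcal L_t(w_{t-1},\alpha),\qquad t=1,\dots,T. \tag{1}$$

The losses $\mathcal L_t$ may come from different minibatches. Our statements hold for each realized sequence. Put

$$G_t=\nabla_w^2\mathcal L_t(w_{t-1},\alpha),\qquad C_t=-\partial_\alpha\nabla_w\mathcal L_t(w_{t-1},\alpha).$$

The Jacobians of step $t$ are $A_t=I-\eta_tG_t$ and $B_t=\eta_tC_t$. A Jacobian-vector product (JVP) means a product with $C_t$ or $C_t^\top$.

GGHO considers $F_{\rm last}(\alpha)=\mathcal L_{\rm val}(w_T)$. When $\mathcal L_{\rm val}$ does not depend on $\alpha$, its estimator is

$$d_{\rm gr}=\sum_{t=1}^T\gamma^{T-t}B_t^\top\nabla\mathcal L_{\rm val}(w_t). \tag{2}$$

We also apply the discount to the objective. Given $\gamma_2,\dots,\gamma_T>0$, define weights by

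$$\pi_{t-1}=\gamma_t\pi_t,\qquad p_t=\eta_t\pi_t,\qquad \sum_tp_t=1.$$

For constant $\eta$ and $\gamma$, this gives $p_t\propto\gamma^{T-t}$. With $\bar w=\sum_tp_tw_t$, set

$$F_{\rm avg}(\alpha)=\mathcal L_{\rm val}(\bar w),\qquad F_{\rm rand}(\alpha)=\sum_tp_t\mathcal L_{\rm val}(w_t).$$

The first objective evaluates the averaged model. The second is the expected loss of the last iterate at a random horizon.

Let $g_t=\nabla\mathcal L_{\rm val}(\bar w)$ for $F_{\rm avg}$, and $g_t=\nabla\mathcal L_{\rm val}(w_t)$ for $F_{\rm rand}$. In both cases the partial derivative with respect to $w_t$ is $p_tg_t$. Writing the reverse-mode adjoint as $\pi_ty_t$, the exact hypergradient is

$$d=\sum_tp_tC_t^\top y_t,\qquad y_T=\eta_Tg_T,\qquad y_t=\eta_tg_t+\gamma_{t+1}^{-1}A_{t+1}y_{t+1}. \tag{3}$$

## 4 THE METHOD

### 4.1 HYPERGRADIENT APPROXIMATION

Suppose that $\mu I\preceq G_t\preceq LI$ and $aI\preceq C_tC_t^\top\preceq bI$. Write $\kappa=L/\mu$, $\kappa_C=b/a$ and $S=\sum_t\eta_t$. With the convention $1/0=\infty$, define

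$$\beta=L+\frac1S,\qquad \sigma=\min\Big\{\frac1\mu,\,2\beta S^2\Big\},\qquad \chi=\sigma\beta.$$

The number $\chi$ is an effective condition number, and is finite even when $\mu=0$. If $LS\ge1$ then $\chi\le2\kappa$, and otherwise $\chi\le8$. Hence

$$1\le\chi\le\min\{8\kappa,\ 2(1+LS)^2\}.$$

The method first forms $\bar g=\sum_tp_tg_t$, which needs one running average during training. It then solves $C_Tu=\bar g$ approximately. Let $\mathcal T_n$ be the Chebyshev polynomial of degree $n=\lceil\frac12\sqrt{\kappa_C}\log(16\sqrt\chi)\rceil$. Define the polynomial $Q$ by

$$1-xQ(x)=\mathcal T_n\Big(\frac{b+a-2x}{b-a}\Big)\Big/\mathcal T_n\Big(\frac{b+a}{b-a}\Big),$$

or by $Q=1/a$ if $a=b$. The **corrected greedy hypergradient** is

$$\hat d=\sigma b\,u,\qquad u=C_T^\top Q(C_TC_T^\top)\,\bar g. \tag{4}$$

Chebyshev iteration evaluates (4) with $O(P+H)$ memory, no HVPs, and at most

$$2n-1\le\sqrt{\kappa_C}\log(16\sqrt\chi)+1$$

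JVPs. With $r=(\sqrt{\kappa_C}-1)/(\sqrt{\kappa_C}+1)\le e^{-2/\sqrt{\kappa_C}}$, we have $\mathcal T_n(\frac{b+a}{b-a})=\frac12(r^n+r^{-n})$. Therefore

$$\|C_Tu-\bar g\|\le2r^n\|\bar g\|\le\frac{\|\bar g\|}{8\sqrt\chi}. \tag{5}$$

### 4.2 GENERALIZATION OF THE GREEDY HYPERGRADIENT

The correction disappears when the mixed derivative is constant and isotropic.

**Proposition 4.1.** *Let $\eta_t=\eta$, $\gamma_t=\gamma$ and $C_t=C$, with $CC^\top=aI$ and $b=a$. For $F_{\rm rand}$, the vector $\hat d$ is a positive multiple of $d_{\rm gr}$. The same holds for $F_{\rm avg}$ if $\mathcal L_{\rm val}$ is quadratic.*

For an anisotropic $C$, some correction is necessary; see Section 5.1 and Theorem 4.10.

### 4.3 DESCENT DIRECTION ANALYSIS

We begin with the standing conditions.

**Assumption 4.2.**

1. *Each $\mathcal L_t$ is twice continuously differentiable, with $\mu I\preceq\nabla_w^2\mathcal L_t\preceq LI$, where $\mu\ge0$ and $L>0$. The step sizes satisfy $0<\eta_t\le1/L$.*
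2. *$\mathcal L_{\rm val}$ is continuously differentiable and does not depend on $\alpha$.*
3. *$aI\preceq C_tC_t^\top\preceq bI$ for all $t$, where $a>0$.*
4. *The discounts are positive and satisfy $1-\eta_t\mu\le\gamma_t\le1$.*

The next condition limits the variation of $g_t$ and $C_t$. It places no limit on the variation of the Hessians.

**Assumption 4.3.** *The quantities*

$$\delta_g^2=\sum_tp_t\|g_t-\bar g\|^2,\qquad \delta_C^2=\frac1a\sum_tp_t\|C_t-C_T\|^2$$

*satisfy $\delta_g+2\delta_C\|\bar g\|\le\|\bar g\|/(8\sqrt\chi)$.*

For $F_{\rm avg}$ we always have $\delta_g=0$. We also have $\delta_C=0$ whenever

$$\mathcal L_t(w,\alpha)=f_t(w)-\langle w,h(\alpha)\rangle+c_t(\alpha). \tag{6}$$

The identity Hessian of GGHO forces the form (6), with $f_t(w)=\frac12\|w\|^2$. Its choice $\gamma=1-\eta$ is the endpoint of Assumption 4.2(4) for $\mu=1$. Thus its hypotheses imply both of our assumptions for $F_{\rm avg}$, at every horizon.

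The two lemmas below concern only the recursion (3). Put

$$s=\sum_tp_t\langle y_t,g_t\rangle,\qquad Y=\sum_tp_t\|y_t\|^2,$$

$$E=\pi_1\|y_1\|^2+\sum_{t\ge2}\pi_t\big\langle y_t,(I-\gamma_t^{-1}A_t^2)y_t\big\rangle.$$

**Lemma 4.4.** *For arbitrary positive discounts, $2s=E+\sum_tp_t\eta_t\|g_t\|^2$.*

**Lemma 4.5.** *Suppose that $\mu I\preceq G_t\preceq LI$, $0<\eta_t\le1/L$, Assumption 4.2(4) holds, and $\delta_g\le\|\bar g\|$. Then $\|\bar g\|^2\le\beta E$ and $Y\le\sigma E$.*

We can now state the main result. Rescaling a direction changes its descent constant, so we bound the angle as well.

**Theorem 4.6.** *Let Assumptions 4.2 and 4.3 hold, and let $d$ be the gradient of $F_{\rm avg}$ or $F_{\rm rand}$. For every $T\ge1$,*

$$\langle d,\hat d\rangle\ge\frac14\|d\|^2,\qquad \langle d,\hat d\rangle\ge\frac{\|d\|\,\|\hat d\|}{8\sqrt{\chi\kappa_C}}.$$

*In the cases covered by Proposition 4.1, with $\gamma=1-\eta\mu<1$, the uncorrected estimator satisfies $\langle d,d_{\rm gr}\rangle\ge\frac14(1-\gamma^T)\|d\|^2$.*

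The next theorem treats the objective of GGHO. Its hypotheses also follow from theirs, because their strongly convex validation loss is not minimized at the training minimizer.

**Theorem 4.7.** *Let Assumption 4.2 hold with one training loss, $\mu>0$, constant $\eta$, and $\gamma=1-\eta\mu$. Suppose that $\nabla\mathcal L_{\rm val}$ is nonzero at the training minimizer. Form $\hat d$ with $g_t=\nabla\mathcal L_{\rm val}(w_t)$. Then, for all sufficiently large $T$,*

$$\langle\nabla F_{\rm last},\hat d\rangle\ge\tfrac34\|\nabla F_{\rm last}\|^2.$$

The energy argument also controls finite outer steps, with no Lipschitz condition on the Hessians.

**Corollary 4.8.** *Let Assumption 4.2 hold for a fixed sequence of losses (6) with $h(\alpha)=C\alpha$. Let $\nabla\mathcal L_{\rm val}$ be $L_v$-Lipschitz. For every $T$, the update $\alpha^+=\alpha-u/(3\sigma L_v)$ satisfies*

$$F_{\rm avg}(\alpha^+)\le F_{\rm avg}(\alpha)-\frac{\|\nabla\mathcal L_{\rm val}(\bar w)\|^2}{21\chi L_v}.$$

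*If $\mathcal L_{\rm val}$ is also $\mu_v$-strongly convex, each update multiplies $F_{\rm avg}-\min\mathcal L_{\rm val}$ by at most $1-\mu_v/(11\chi L_v)$.*

The number of outer steps is thus at most linear in $\kappa$. Constant-step descent along the exact hypergradient can need order $\kappa^2$ steps. Indeed, for quadratic losses with Hessians $G$ and $V$, the outer Hessian tends to $C^\top G^{-1}VG^{-1}C$ as $T\to\infty$. For diagonal matrices, its condition number can equal $\kappa^2\kappa_CL_v/\mu_v$.

### 4.4 OPTIMALITY

In this section $L=\eta_t=1$, $\mu=1/\kappa$, and the discount $\gamma$ is constant. We take $\mathcal L_{\rm val}(w)=\langle g,w\rangle$ with $\|g\|=1$, so that $F_{\rm avg}=F_{\rm rand}$. The value $\gamma=0$ means $p_T=1$, which is the last iterate.

First we determine how much averaging is needed. When $C_t=I$, both $\hat d$ and $d_{\rm gr}$ are positive multiples of $g$.

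**Theorem 4.9.** *Let $C_t=I$.*

1. *If $\gamma>0$ and $\gamma\ge(1-1/\kappa)^2$, then $\langle d,g\rangle\ge1/2$ for every $T$ and all losses satisfying Assumption 4.2(1).*
2. *For each $\delta>0$ there is $\kappa_0$ with the following property. For all $\kappa\ge\kappa_0$ and $T\ge2\kappa$, there are a single smooth training loss on $\mathbb R^3$ satisfying Assumption 4.2(1), and an initialization, such that $\langle d,g\rangle<0$ for every $\gamma\in[0,1-(2+\delta)/\kappa]$.*

The critical discount is therefore $1-(2+o(1))/\kappa$. The case $\gamma=0$ shows that the horizon in Theorem 4.7 cannot be chosen uniformly over the losses.

Next we compare with methods that use second-order information. An *admissible algorithm* is deterministic and knows the trajectory, $g$, and all constants. It may read the entire matrix $G_t$ at up to $\kappa/4$ adaptively chosen steps. It accesses the constant matrix $C_t=C$ through JVPs and outputs a vector $u$. Its memory and arithmetic are unrestricted.

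**Theorem 4.10.** *Let $T\ge\kappa\ge8$, $\gamma=1-1/\kappa$ and $\kappa_C>1$. Consider quadratic losses (6) satisfying Assumption 4.2, and any admissible algorithm.*

1. *Even if $C$ is known, there is an instance with $P=H=2$ and $d\ne0$ on which*
$$\langle d,u\rangle\le\frac{144\,\|d\|\,\|u\|}{\sqrt{\kappa\kappa_C}}.$$
2. *Suppose that the algorithm uses at most $N\ge1$ JVPs, that $P=H\ge2N+3$, and that $\langle d,u\rangle>0$ whenever $d\neq0$. Then*
$$N+1>(\sqrt{\kappa_C}-1)\log(\sqrt\kappa/144).$$

Among admissible algorithms, the cosine bound of Theorem 4.6 is therefore optimal up to an absolute constant. As $\kappa,\kappa_C\to\infty$, the optimal number of JVPs is

$$\big(\tfrac12+o(1)\big)\sqrt{\kappa_C}\,\log\kappa,$$

and (4) attains it without reading any Hessian.

## 5 EXAMPLES

### 5.1 TOY PROBLEM

Take $\mathcal L_t=\frac12w^\top Gw-w^\top C\alpha$ and $\mathcal L_{\rm val}=\frac12\|w+g\|^2$, with $w_0=\alpha=0$ and

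$$G=\begin{pmatrix}1&0\\0&1/4\end{pmatrix},\qquad C=\begin{pmatrix}1&0\\2&1\end{pmatrix},\qquad g=\begin{pmatrix}3\\-1\end{pmatrix}.$$

All iterates vanish, so $d_{\rm gr}$ is a positive multiple of $C^\top g$ for every $\gamma\in[0,1]$. For fixed $\eta\in(0,1]$, we have $\nabla F_{\rm last}\to C^\top G^{-1}g$. Since $g^\top G^{-1}CC^\top g=-1$, both (2) and $T1-T2$ eventually have a negative inner product with the true hypergradient. Theorem 4.7 applies to the corrected direction.

### 5.2 PROXIMAL META-LEARNING

Let $\mathcal L_t=\ell_t(w)+\frac\lambda2\|w-\alpha\|^2$ with smooth convex $\ell_t$ (Denevi et al., 2019; Rajeswaran et al., 2019). Here $C_t=\lambda I$. For a single task, Theorem 4.6 shows that a multiple of $\nabla\mathcal L_{\rm val}(\bar w)$ is a sufficient descent direction for $F_{\rm avg}$. This holds for every horizon and every order of the minibatches, even if the validation loss is nonconvex.

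### 5.3 DATA HYPER-CLEANING

With weights on the training examples, $C_t$ depends on $w_{t-1}$. Consider full-batch training under Assumption 4.2, with $\mu>0$, constant $\eta$ and $\gamma=1-\eta\mu$. Suppose that the mixed derivative is $\ell$-Lipschitz in $w$. Let $D$ be the distance from $w_0$ to the training minimizer.

Then $\|C_t-C_T\|\le2\ell D\gamma^{t-1}$ and $\sum_tp_t\gamma^{2(t-1)}=\gamma^{T-1}$, so

$$\delta_C\le2\ell D\gamma^{(T-1)/2}/\sqrt a.$$

Assumption 4.3 therefore holds for $F_{\rm avg}$ after $O\big((\eta\mu)^{-1}\log(2+\kappa\ell^2D^2/a)\big)$ steps. In this example our guarantee does require a sufficiently long run.

## 6 FUTURE WORK AND EXTENSIONS

**Remaining Assumptions.** We retain the rank condition of GGHO and the absence of a direct dependence of $\mathcal L_{\rm val}$ on $\alpha$. Nonconvex training losses, momentum, and sums over several tasks are not covered.

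**Other Lower Bounds.** Theorem 4.10 uses losses that vary between steps, and it concerns deterministic algorithms. We do not determine the complexity for randomized algorithms or for one fixed loss. Nor do we prove that the dependence on $LS$ is sharp when $\mu=0$.

## 7 CONCLUSION

Under the stated conditions on the mixed derivative, convexity can replace the identity Hessian in the analysis of greedy hypergradients. A polynomial correction removes the limits on conditioning, and iterate averaging removes the need for inner convergence. Neither ingredient can be dropped in general, and the required amount of each is determined to leading order.

# A APPENDIX

## A.1 PROOFS OF THE DESCENT RESULTS

*Proof of Proposition 4.1.* Equation (4) gives $\hat d=\sigma C^\top\bar g$, while

$$d_{\rm gr}=\eta\Big(\sum_{j=0}^{T-1}\gamma^j\Big)C^\top\sum_tp_t\nabla\mathcal L_{\rm val}(w_t).$$

For $F_{\rm rand}$, the last sum is $\bar g$ by definition. For $F_{\rm avg}$, it equals $\bar g$ when $\nabla\mathcal L_{\rm val}$ is affine. $\square$

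*Proof of Lemma 4.4.* For $t<T$, equation (3) and the relation $\pi_t=\gamma_{t+1}\pi_{t+1}$ give

$$\pi_t\|y_t-\eta_tg_t\|^2=\pi_{t+1}\gamma_{t+1}^{-1}\|A_{t+1}y_{t+1}\|^2.$$

The left side vanishes for $t=T$. Since each $A_t$ is symmetric, summing yields

$$E=\sum_t\pi_t\big(\|y_t\|^2-\|y_t-\eta_tg_t\|^2\big)=2s-\sum_tp_t\eta_t\|g_t\|^2.\qquad\square$$

*Proof of Lemma 4.5.* We have $0\preceq A_t\preceq\gamma_tI$ for $t\ge2$. Thus $I-\gamma_t^{-1}A_t^2\succeq I-A_t=\eta_tG_t$, and

$$E\ge\pi_1\|y_1\|^2+\sum_{t\ge2}p_t\langle y_t,G_ty_t\rangle. \tag{7}$$

Since $\pi_1\ge\mu p_1$, this gives $E\ge\mu Y$.

Multiply the recursion in (3) by $\pi_t$ and sum over $t$:

$$\bar g=\pi_1y_1+\sum_{t\ge2}\pi_t(I-A_t)y_t=\pi_1y_1+\sum_{t\ge2}p_tG_ty_t.$$

We have $\|G_ty\|^2\le L\langle y,G_ty\rangle$. Cauchy–Schwarz and (7) therefore give $\|\bar g\|^2\le(\pi_1+L)E$. The sequence $\pi_t$ is nondecreasing, so $\pi_1\le1/S$. Hence $\|\bar g\|^2\le\beta E$.

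Finally, $\|A_t\|\le\gamma_t$ implies $\|y_t\|\le\sum_{k\ge t}\eta_k\|g_k\|$. Using Cauchy–Schwarz and $\sum_{t\le k}p_t\le\pi_kS$, we obtain

$$Y\le S\sum_k\eta_k\|g_k\|^2\sum_{t\le k}p_t\le S^2\sum_kp_k\|g_k\|^2=S^2(\|\bar g\|^2+\delta_g^2)\le2\beta S^2E.$$

Together with $E\ge\mu Y$, this proves $Y\le\sigma E$. $\square$

*Proof of Theorem 4.6.* The vector $u$ lies in the range of $C_T^\top$. By (5),

$$\|u\|\le\|C_Tu\|/\sqrt a\le2\|\bar g\|/\sqrt a.$$

Write $C_tu-g_t=(C_t-C_T)u+(C_Tu-\bar g)+(\bar g-g_t)$. The triangle inequality, (5) and Assumption 4.3 give

$$\Big(\sum_tp_t\|C_tu-g_t\|^2\Big)^{1/2}\le2\delta_C\|\bar g\|+\frac{\|\bar g\|}{8\sqrt\chi}+\delta_g\le\frac{\|\bar g\|}{4\sqrt\chi}.$$

Assumption 4.3 implies $\delta_g\le\|\bar g\|$, so Lemma 4.5 gives $\|\bar g\|\sqrt Y\le\sqrt\chi\,E$. Lemma 4.4 gives $s\ge E/2$. Consequently,

$$\langle d,u\rangle=s+\sum_tp_t\langle y_t,C_tu-g_t\rangle\ge\frac E2-\frac{\|\bar g\|\sqrt Y}{4\sqrt\chi}\ge\frac E4. \tag{8}$$

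By (3), $\|d\|^2\le bY\le\sigma bE$. Multiplying (8) by $\sigma b$ proves the first claim. The second follows from (8) and

$$\|d\|\,\|u\|\le2\sqrt{\kappa_C}\,\|\bar g\|\sqrt Y\le2\sqrt{\chi\kappa_C}\,E.$$

For the last claim, $d_{\rm gr}=(1-\gamma^T)(a/\mu)u$ and $\|d\|^2\le aE/\mu$. Apply (8) again. $\square$

*Proof of Theorem 4.7.* The iterates converge to the training minimizer. Hence $G_t\to G$ and $C_t\to C$ for some matrices $G$ and $C$, and $\bar g\to g\ne0$ as $T\to\infty$.

The Jacobian $J_t=\partial w_t/\partial\alpha$ satisfies

$$J_t-G^{-1}C=A_t(J_{t-1}-G^{-1}C)+\eta(C_t-G_tG^{-1}C).$$

The last term tends to zero and $\|A_t\|\le1-\eta\mu<1$. Thus $J_t\to G^{-1}C$, and $\nabla F_{\rm last}\to d_\infty=C^\top G^{-1}g$. The rank condition gives $d_\infty\ne0$.

Put $s_\infty=\langle g,G^{-1}g\rangle$. Then $s_\infty\ge\mu\|G^{-1}g\|^2$ and $s_\infty\ge\|g\|^2/L$, so $\|g\|\,\|G^{-1}g\|\le\sqrt\kappa\,s_\infty$.

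For large $T$ we have $\sigma=1/\mu$ and $\chi\ge\kappa$. Since $u$ stays bounded, (5) gives

$$\langle\nabla F_{\rm last},u\rangle=\langle G^{-1}g,C_Tu\rangle+o(1)\ge\tfrac78s_\infty+o(1)\ge\frac{7\mu}{8b}\|d_\infty\|^2+o(1).$$

Multiply by $b/\mu$ and use $d_\infty\ne0$. $\square$

*Proof of Corollary 4.8.* Put $\tau=1/(3\sigma L_v)$, $g=\nabla\mathcal L_{\rm val}(\bar w)$ and $v=Cu$. The difference between the runs at $\alpha^+$ and $\alpha$ obeys

$$\Delta w_t=(I-\eta_t\bar G_t)\Delta w_{t-1}-\tau\eta_tv.$$

Here $\bar G_t$ is the mean of $\nabla^2f_t$ over the segment joining the two iterates at time $t-1$, so $\mu I\preceq\bar G_t\preceq LI$. Thus $\Delta\bar w=-\tau Kv$, where $K$ is the linear map sending a constant forcing to the averaged response.

Apply (3) with the matrices $\bar G_t$ and with $g_t=z$ for an arbitrary vector $z$. Then $\sum_tp_ty_t=K^\top z$, and the two lemmas give

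$$\|z\|^2\le2\beta\langle z,Kz\rangle,\qquad \|K^\top z\|^2\le2\sigma\langle z,Kz\rangle.$$

The second inequality says that $\|I-K^\top/\sigma\|\le1$. Transposition preserves the norm, so it also holds with $Kz$ in place of $K^\top z$.

Set $s_v=\langle v,Kv\rangle$. By (5), $\|v\|\ge\frac78\|g\|$ and $\|v-g\|\le\|v\|/(7\sqrt\chi)$. Since $\|v\|\,\|Kv\|\le2\sqrt\chi\,s_v$, we get $\langle g,Kv\rangle\ge\frac57s_v$. Smoothness of $\mathcal L_{\rm val}$ now yields

$$F_{\rm avg}(\alpha)-F_{\rm avg}(\alpha^+)\ge\tfrac57\tau s_v-L_v\sigma\tau^2s_v=\tfrac8{21}\tau s_v\ge\frac{8\tau}{21}\cdot\frac{49\|g\|^2}{128\beta}\ge\frac{\|g\|^2}{21\chi L_v}.$$

For the linear rate, use $\|g\|^2\ge2\mu_v(\mathcal L_{\rm val}(\bar w)-\min\mathcal L_{\rm val})$. $\square$

## A.2 PROOFS OF THE OPTIMALITY RESULTS

Throughout, $q=1-1/\kappa$.

*Proof of Theorem 4.9.* If $\gamma\ge q^2$, then $A_t^2\preceq\gamma I$ and $E\ge0$. Since $\langle d,g\rangle=s$, part 1 follows from Lemma 4.4.

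For part 2, forward differentiation gives

$$\langle d,g\rangle=\sum_tp_tx_t,\qquad x_t=\langle g,\xi_t\rangle,\qquad \xi_t=A_t\xi_{t-1}+g,\qquad \xi_0=0.$$

We first choose matrices $0\preceq A_t\preceq qI$ in the plane, with $g=(1,0)^\top$. Any such choice gives $\|\xi_t\|\le\kappa$.

**Step 1: a limiting profile.** Let $\lambda=2+\delta$ and define

$$x(\tau)=\begin{cases}1-e^{-\tau},&0\le\tau<\log2,\\ 1-3e^{-\tau},&\log2\le\tau\le\log3.\end{cases}$$

The function $x^2$ is continuous and vanishes at both endpoints. On each piece, $x=xx'+x^2$. Integration by parts gives

$$\int_0^{\log3}e^{\lambda\tau}x\,d\tau=\Big(1-\frac\lambda2\Big)\int_0^{\log3}e^{\lambda\tau}x^2\,d\tau<0.$$

We can therefore fix $\tau_*\in(\log2,\log3)$ such that $I_*=\int_0^{\tau_*}e^{\lambda(\tau-\tau_*)}x\,d\tau<0$.

**Step 2: the matrices.** Split the run into phases 0, 1, 2 and 3, of lengths

$$n_0=T-n_1-n_2-n_3,\quad n_1=\lfloor\kappa\log2\rfloor,\quad n_2=\lceil\sqrt\kappa\rceil,\quad n_3=\lfloor\kappa(\tau_*-\log2)\rfloor.$$

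All four are positive for large $\kappa$. The error terms below refer to $\kappa\to\infty$, uniformly in $T$ and in the step index.

- In phase 0, take $A_t=0$. Then $\xi_t=g$.
- In phase 1, take $A_t=qI$. After $j$ steps, $\xi_t=\kappa(1-q^{j+1})g=(\kappa x(j/\kappa)+o(\kappa))g$, where we use the first branch of $x$.
- At step $j$ of phase 2, take $q$ times the orthogonal projection onto the line at angle $\pi j/n_2$. The product of these matrices maps $g$ to $-(q\cos(\pi/n_2))^{n_2}g=-(1-o(1))g$. The forcing contributes at most $n_2=o(\kappa)$ in norm. The phase therefore ends with $x_t=-\kappa/2+o(\kappa)$.
- In phase 3, take $A_t=qI$. After $j$ steps, $x_t=\kappa x(\log2+j/\kappa)+o(\kappa)$. This is negative for large $\kappa$, because $x(\tau_*)<0$.

Put $\bar x_t=\kappa$ in phase 2 and $\bar x_t=x_t$ elsewhere, so that $x_t\le\bar x_t$. Let $\gamma_0=1-\lambda/\kappa$. In the sum $\sum_t\gamma_0^{T-t}\bar x_t$, phases 0 and 2 contribute $O(\kappa^{3/2})$. The other two phases give Riemann sums, so

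$$\sum_t\gamma_0^{T-t}\bar x_t=\kappa^2(I_*+o(1))<0.$$

The sequence $\bar x_t$ is negative for $T-t<n_3$ and positive otherwise. For $0<\gamma\le\gamma_0$, termwise comparison gives

$$\sum_t\gamma^{T-t}x_t\le(\gamma/\gamma_0)^{n_3}\sum_t\gamma_0^{T-t}\bar x_t<0.$$

For $\gamma=0$, the sum is $x_T<0$.

**Step 3: one training loss.** Let $m=(1+\mu)/2$. Replace $G_t=I-A_t$ by $(1-\epsilon)G_t+\epsilon mI$. By compactness of $[0,\gamma_0]$, the strict inequalities persist for small $\epsilon>0$. All spectra now lie strictly inside $(\mu,1)$.

Choose a smooth matrix function $G(\cdot)$ on $\mathbb R$ with bounded first and second derivatives, with values in the convex hull of the $G_t$, and with $G((1-m)^{t-1})=G_t$. Choose a smooth compactly supported $\phi:[0,\infty)\to[0,1]$ that equals 1 near zero and satisfies $|\rho\phi'(\rho)|+|\rho^2\phi''(\rho)|\le\epsilon'$. A slowly varying cutoff in $\log\rho$ has these properties.

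For $(\zeta,z)\in\mathbb R\times\mathbb R^2$, set

$$f(\zeta,z)=\frac m2(\zeta^2+\|z\|^2)+\frac12\phi(\|z\|)\,z^\top\big(G(\zeta/R)-mI\big)z.$$

Its Hessian differs from $\operatorname{diag}\big(m,(1-\phi)mI+\phi G\big)$ by $O(\epsilon')+O_{\phi,G}(1/R)$, uniformly on $\mathbb R^3$. Taking $\epsilon'$ small and then $R$ large ensures $\mu I\preceq\nabla^2f\preceq I$.

Use the loss $f(w)-\langle\alpha,w\rangle$ at $\alpha=0$, start from $(R,0)$, and place $g$ in the $z$-plane. The iterates are $(R(1-m)^t,0)$, and the Hessian used at step $t$ is $\operatorname{diag}(m,G_t)$. This realizes the required recursion. $\square$

*Proof of Theorem 4.10.* Take $\mathcal L_t=\frac12w^\top G_tw-w^\top C\alpha$ and $w_0=\alpha=0$. The trajectory is zero and reveals nothing.

**Step 1: hiding a direction in the Hessians.** Answer every Hessian query according to $A_t=q(I-gg^\top)$. After the algorithm stops, we may choose any unit vector $e\perp g$. Let $\sin\theta=\kappa^{-1/2}$ and $\cos\theta=\sqrt q$. At each unread step, set

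$$A_t=q(I-g'g'^\top),\qquad g'=g\cos\theta-e\sin\theta.$$

All the Hessians $I-A_t$ have spectrum in $\{\mu,1\}$.

On the plane spanned by $g$ and $e$, the matrix $A_t/q$ projects onto a unit vector $e_t$. At a read step $e_t=e$, and at an unread step $e_t=e\cos\theta+g\sin\theta$. By (3), $y_T=g$ and $y_t=g+z_{t+1}e_{t+1}$ for $t<T$, where

$$z_T=\langle e_T,g\rangle,\qquad z_t=\langle e_t,g\rangle+\langle e_t,e_{t+1}\rangle z_{t+1}.$$

Here $\langle e_t,g\rangle$ is $\kappa^{-1/2}$ at unread steps and zero otherwise, while $\langle e_t,e_{t+1}\rangle\in\{1,\sqrt q\}$. Writing $j=T-t$, we obtain

$$1\le\langle y_t,g\rangle\le1+\frac j\kappa,\qquad \langle y_t,e\rangle\ge\frac{q^{j/2}}{\sqrt\kappa}\max\Big\{j-\frac\kappa4,0\Big\}.$$

The weights satisfy $\sum_tp_t(T-t)\le\kappa$ and $p_t\ge q^j/\kappa$. There are at least $\kappa/4$ integers $j\in[\kappa/2,\kappa-1]$, and each has $q^{3j/2}\ge\exp(-3/2)$. It follows that

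$$d=C^\top(c_1g+c_2e),\qquad 1\le c_1\le2,\qquad c_2\ge\frac{\exp(-3/2)}{16}\sqrt\kappa\ge\frac{\sqrt\kappa}{72}. \tag{9}$$

**Step 2: the angle.** Let $C$ be diagonal, with entry $\sqrt a$ along $g$ and $\sqrt b$ along $g^\perp$. Choose the sign of $e$ so that $\langle e,u\rangle\le0$. Then (9) gives $\langle d,u\rangle\le2\sqrt a\|u\|$ and $\|d\|\ge\sqrt{b\kappa}/72$. This proves part 1.

**Step 3: a hard mixed derivative.** Put $k=\lfloor(N+1)/2\rfloor$. Let $\lambda_0<\dots<\lambda_k$ be the extremal points of $\mathcal T_k(\frac{b+a-2x}{b-a})$ in $[a,b]$, and let $\ell_j$ be their Lagrange basis polynomials. The signs of $\ell_j(0)$ alternate. With $r$ as in Section 4.1, this gives

$$\Lambda:=\sum_j|\ell_j(0)|=\mathcal T_k\Big(\frac{b+a}{b-a}\Big)\le r^{-k}.$$

Give $\lambda_j$ the mass $|\ell_j(0)|/\Lambda$. Let $M$ be the $(k+1)\times(k+1)$ Jacobi matrix of this probability measure, and let $\mathbf e_i$ denote the coordinate vectors. For a polynomial $R$ of degree at most $k$ with $R(0)=1$, Cauchy–Schwarz gives

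$$1=\sum_j\ell_j(0)R(\lambda_j)\le\Lambda\|R(M)\mathbf e_1\|.$$

Write the Cholesky factorization $M=C_0C_0^\top$, where $C_0$ is lower bidiagonal. The space $W=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_k)$ is spanned by $\mathbf e_1,M\mathbf e_1,\dots,M^{k-1}\mathbf e_1$. Also $C_0^\top W=W$, so $C_0W=MW$. Therefore

$$\|C_0z-\mathbf e_1\|\ge r^k\qquad\text{for all }z\in W. \tag{10}$$

**Step 4: hiding its coordinates.** Let $C=V(C_0\oplus\sqrt aI)X^\top$, where $V$ and $X$ are orthogonal. We fix their columns $v_i$ and $x_i$ only when needed, starting from $v_1=g$.

Given a query, decompose it along the columns already fixed on its side. If the remainder is nonzero, assign its direction to an unused column of the block $\sqrt aI$. Then fix, orthonormally, the columns on the other side that are needed for the answer.

Since $C_0$ is bidiagonal, the columns of its block are fixed in the order $v_1,x_1,v_2,x_2,\dots$, and each query adds at most one of them. After $N$ queries, $x_{k+1}$ is still unfixed. Decompose the output $u$ in the same way and complete $V$ and $X$. The condition $P=H\ge2N+3$ leaves enough columns for this procedure.

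The first block of $X^\top u$ now lies in $W$. By (10),

$$\|cCu-g\|\ge r^k\qquad\text{for every }c\in\mathbb R. \tag{11}$$

**Step 5: the number of products.** Write $Cu=\omega g+z$ with $z\perp g$. In Step 1, choose $e=-z/\|z\|$, or any admissible $e$ if $z=0$. By (9), $d\ne0$ and

$$\langle d,u\rangle=c_1\omega-c_2\|z\|.$$

If this is positive, then $\omega>0$ and $\|z\|/\omega<144/\sqrt\kappa$. Taking $c=1/\omega$ in (11) gives $r^k<144/\sqrt\kappa$. Since $\log(1/r)\le2/(\sqrt{\kappa_C}-1)$, we conclude that

$$N+1\ge2k>(\sqrt{\kappa_C}-1)\log(\sqrt\kappa/144).\qquad\square$$
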